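# The Price of Truthfulness in Data Acquisition via Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimental design tells a data buyer which training points to purchase for its test queries, provided the sellers' costs are known. We determine what is lost when costs are private. The setting is Bayesian linear regression with public features and a signal-to-noise ratio of at most $\kappa$ per datapoint. The budget is large compared with a public bound on the cost of one point, but may be arbitrarily small compared with the dimension.

We compare the test risk of a truthful-in-expectation, budget-feasible mechanism with that of the best purchase at true costs. As the budget grows, the optimal worst-case ratio converges to exactly $(e+\kappa)/(e-1)$. We also find the exact limit when the mechanism receives any fixed multiple of the benchmark's budget.

The optimal mechanism uses exhaustive search. For $\kappa\ge3$, a second mechanism based on a convex program attains the ratio $1+\kappa+o(1)$. It is truthful when computed exactly, and truthful up to any inverse-polynomial error in polynomial time. Improving on $1+\kappa$ is NP-hard even when all costs are known.

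## 1 Introduction

A buyer in a data market usually wants accurate predictions on a few specific inputs. Lu et al. [1] cast this task as V-optimal experimental design. Their method, DAVED, ranks each seller by the ratio of statistical benefit to cost and needs no validation labels. They emphasize the regime in which the data is high-dimensional and the budget is small relative to the dimension.

DAVED takes the costs as given. In a market, a cost is a number that a seller reports, and a seller who is paid its report has reason to inflate it. Payments that induce honest reports consume part of the budget. The basic question is how much prediction accuracy these payments cost the buyer. Existing results leave it open for three reasons.

- Budget-feasible mechanisms [2–4] are designed for additive, submodular or subadditive values. This covers D-optimal design, where Horel et al. [5] obtain an approximately truthful 12.98-approximation. The reduction in test risk is not even subadditive.
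- Those mechanisms secure a fraction of the optimal *improvement*. This gives no bound on the ratio between the *remaining* risks.
- Guarantees on the risk itself assume known costs. Near-optimal ones need a budget exceeding the dimension or rank [6, 7]. The closest dimension-free result is Mussmann's ratio $\kappa+e/(e-1)$ for greedy selection with unit costs [8].

We answer the question for Bayesian linear regression with public features, private costs in $[0,1]$, and signal-to-noise ratio at most $\kappa$. The guarantees are uniform in the dimension, the number of sellers and the number of test points. The contributions are as follows.

1. **The exact price of truthfulness** (Theorems 1 and 2). Compare a truthful-in-expectation mechanism of budget $B$ with the best purchase of true cost at most $B/\lambda$. With unrestricted computation, the optimal risk ratio as $B\to\infty$ is
$$
\rho(\kappa,\lambda)=\frac{1+\kappa}{\lambda(1-e^{-1/\lambda})}-\kappa,
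\qquad\text{so}\qquad \rho(\kappa,1)=\frac{e+\kappa}{e-1}.
$$
2. **A mechanism at the computational limit** (Theorem 3). For $\kappa\ge3$ and equal budgets, a convex program yields a truthful mechanism with ratio $(1+\kappa)(1+O(B^{-1/2}))$. Its polynomial-time implementation is truthful up to a prescribed additive error. A supporting hardness result (Proposition 4) shows that knowing the costs would not improve this limiting ratio in polynomial time, unless NP = RP.

## 2 Data Procurement versus Data Selection

Datapoints can be complements. Suppose the test point is $\mathbf e_1$, and two sellers hold $\mathbf e_1+\mathbf e_2$ and $\mathbf e_2$. The second point is useless alone. Bought with the first, it helps remove the nuisance direction $\mathbf e_2$. A seller's value therefore depends on which other sellers accept, and so on their private costs.

*Illustrative example.* Suppose the buyer wants the average response of $n$ people. Each label is the sum of a common effect, an individual effect of variance $\kappa$, and unit noise. Buying a fraction $\sigma$ of the labels leaves a risk of about
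$$
\frac1n\Big(\frac{1+\kappa}{\sigma}-\kappa\Big).
$$
Let half the people have cost $0$ and half have cost $1$, and let the budget be $n/2$. A buyer who knows the costs buys everything. A buyer who offers price $1$ to a random half and price $0$ to the rest gets $\sigma\approx3/4$, and its risk is larger by a factor of about $(4+\kappa)/3$. Our results show that this survey problem, with a harder cost distribution, is asymptotically the worst case among all feature geometries.

Truthful surveys [9, 10] and statistical procurement auctions [11] also buy data to reduce estimation error. They do not treat selection among arbitrary feature vectors against the best purchase at true costs.

## 3 Setup and Limitations of Truthful Mechanisms

**The acquisition problem.** Seller $j\in[n]$ has a public feature vector $x_j\in\mathbb R^d$ and sells the label $x_j^\top\theta+\text{noise}$. The noises are independent standard Gaussians and, after whitening, $\theta\sim N(0,I)$. We assume $\|x_j\|^2\le\kappa$.

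Let $X\in\mathbb R^{d\times m}$ be the nonzero matrix with columns $x_i^{\rm test}/\sqrt m$. The Bayes test risk after buying $S$, excluding irreducible noise, is
$$
\mathcal L(S)=\operatorname{tr}\Big(X^\top\Big(I+\sum_{j\in S}x_jx_j^\top\Big)^{-1}X\Big).
$$
This is the regularized form of the objective in [1]. Seller $j$ has a private cost $c_j\in[0,1]$, unrelated to $\theta$ and the noise. Write $c(T)=\sum_{j\in T}c_j$ and
$$
\mathrm{OPT}_c(K)=\min\{\mathcal L(T):c(T)\le K\}.
$$

**Mechanisms.** A mechanism maps bids in $[0,1]^n$ to a random set $S$ and to payments. We call it *admissible* for budget $B$ if it has three properties.

1. *Truthfulness in expectation.* Whatever the others bid, bidding $c_j$ maximizes seller $j$'s expected payment minus $c_j\Pr(j\in S)$.
2. *Individual rationality.* Selected sellers are paid at least their bids, and the others are paid zero.
3. *Budget feasibility.* The total payment is at most $B$ with probability one.

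For $\lambda>0$, put $\varphi=\lambda(1-e^{-1/\lambda})\in(0,1)$. Then $\rho(\kappa,\lambda)=1+(1+\kappa)(1/\varphi-1)$.

> **Theorem 1.** Fix $\kappa,\lambda>0$. For every large $B$ there are features and a single test point such that every admissible mechanism has, for some cost vector $c$,
> $$\mathbb E\,\mathcal L(S)\ge\big(\rho(\kappa,\lambda)-o(1)\big)\,\mathrm{OPT}_c(B/\lambda).$$
> Here $o(1)\to0$ as $B\to\infty$. The bound also holds if individual rationality and budget feasibility are required only in expectation.

The proof, in Appendix A, combines the survey example with the type of cost distribution that Anari et al. [3] use for additive values. The main task is to match this bound for arbitrary features.

## 4 Mechanisms and Their Implementation

All matrix norms and inner products are Frobenius. We use the primal and dual forms of ridge regression:
$$
\mathcal L(S)=\min_{a_j\in\mathbb R^m}\Big\|X-\sum_{j\in S}x_ja_j^\top\Big\|^2+\sum_{j\in S}\|a_j\|^2
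=\max_Z\ 2\langle Z,X\rangle-\|Z\|^2-\sum_{j\in S}\|Z^\top x_j\|^2. \tag{1}
$$
We also use Myerson's characterization [12]. If the selection probability $w_j$ is nonincreasing in $c_j$, then the expected payment
$$
P_j(c)=c_jw_j(c)+\int_{c_j}^1w_j(s,c_{-j})\,ds \tag{2}
$$
makes the mechanism truthful. It is implemented by paying $P_j/w_j\in[c_j,1]$ upon selection. Conversely, truthfulness and individual rationality in expectation force $w_j$ to be nonincreasing and the expected payment to be at least (2).

**Step 1: Reducing to a sum of vectors.** Fix a target set $T$, and let $(a_j)$ attain the minimum in (1) for $T$. Define
$$
z_j=(x_ja_j^\top,\ \mathbf e_ja_j^\top)\in\mathbb R^{d\times m}\times\mathbb R^{n\times m}.
$$
By the normal equations, $(X,0)-\sum_Tz_j$ is orthogonal to each $z_j$. Hence, for every $S\subseteq T$ and all scalars $s_j$,
$$
\mathcal L(S)\le\mathcal L(T)+\Big\|\sum_{j\in T}z_j-\sum_{j\in S}s_jz_j\Big\|^2,
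\qquad A:=\sum_{j\in T}\|z_j\|^2\le(1+\kappa)\mathcal L(T). \tag{3}
$$
It therefore suffices to approximate $\sum_Tz_j$ with squared error about $(1/\varphi-1)A$, while paying about $\lambda c(T)$.

**Step 2: Pricing with error feedback.** Define
$$
G(\omega)=1-e^{(\omega-1)/\lambda},\qquad \Psi(w)=\int_0^wG(\omega)\,d\omega,\qquad W(V,c)=\big|\{\omega\in[0,1]:VG(\omega)>c\}\big|,
$$
where $|\cdot|$ is Lebesgue measure. A seller of cost $c$ who is offered the price $VG(\omega)$, with $\omega$ uniform, accepts with probability $w=W(V,c)$. Its expected payment is $V\Psi(w)$. For $\lambda=1$ this is the price schedule of [3]. Since $w-\Psi(w)=\varphi-\lambda G(w)$ and $G(0)=\varphi/\lambda$,
$$
V\big(w-\Psi(w)\big)=(\varphi V-\lambda c)_+. \tag{4}
$$

The new ingredient is the choice of the scale $V$. We visit the sellers in order and keep a residual $R$ that records what has not been bought so far. Seller $j$'s scale is proportional to the squared component of $R+z_j$ along $z_j$. Thus a seller who can repair earlier refusals is offered more. A multiplicative pacing variable $\mu$ keeps the payments close to $\lambda$ times the costs. A similar residual recursion, without prices, appears in greedy quantization [13].

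**Step 3: Choosing the target set.** A member of $T$ must be unable to change $T$ while remaining in it. As in [4], we ensure this by minimizing $c(T)$ plus a penalty that involves no bids.

The penalty needs a target log-risk $\ell$, which must be estimated from the bids. Put
$$
K=B/\lambda,\qquad\varepsilon=B^{-1/3},\qquad f(c)=\ln\mathrm{OPT}_c(K).
$$
We add Laplace noise to $f(c)$, as in differential privacy [14]. We then retain seller $j$ with a probability $g_j$ that exactly cancels its influence on the law of $\ell$. Dropping winners to restore incentives goes back to [15].

**Step 4: Meeting the budget surely.** We round the selection probabilities so that the marginals are preserved, the total payment grows little, and the covariance is nearly dominated by its diagonal. Lemma E.2 provides this. It is a one-constraint version of Bansal's sub-isotropic rounding [16].

---

**Algorithm 1: Procurement with error feedback**

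1. Draw $\zeta$ with density $\frac12e^{-|\zeta|}$, and set $\ell=f(c)+\varepsilon^2\zeta$.
2. Let $T$ minimize $c(T)+\frac K\varepsilon(\ln\mathcal L(T)-\ell)_+$, breaking ties by a fixed order on sets.
3. Compute $(z_j)$ and $A$ as in Step 1. Set $R=0$, $\mu=\varepsilon^2A$, and all $w_j=0$.
4. For each $j\in T$ with $z_j\ne0$, in increasing order, put $\hat z_j=z_j/\|z_j\|$ and do the following.
   - Set $u_j=\langle R+z_j,\hat z_j\rangle$ and $V_j=u_j^2/\mu$.
   - Set $w_j=W(V_j,c_j)$ and $\pi_j=\min\{1,V_j\Psi(w_j)\}$.
   - Update $R\leftarrow R+z_j-w_ju_j\hat z_j$ and $\mu\leftarrow\mu\,(1+\varepsilon(\pi_j-\lambda c_j))$.
5. Let $P_j$ be the payment (2) for the rule in lines 2–4, with $\ell$ held fixed.
6. With $C=64(1+\kappa)\lambda+\lambda+3$, set
$$g_j=\exp\big(-C\varepsilon+|\zeta|-(1+\varepsilon)\,|\ell-f(0,c_{-j})|/\varepsilon^2\big).$$
7. Apply Lemma E.2 with probabilities $g_jw_j$, prices $P_j/w_j$ and $r=\lceil1/\varepsilon\rceil$, ignoring sellers with $w_j=0$. Buy from the selected sellers at these prices.

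---

> **Theorem 2.** Fix $\kappa,\lambda>0$. For every $B$ above a threshold depending only on $\kappa$ and $\lambda$, Algorithm 1 is admissible. On every instance,
> $$\mathbb E\,\mathcal L(S)\le\big(\rho(\kappa,\lambda)+O_{\kappa,\lambda}(B^{-1/3})\big)\,\mathrm{OPT}_c(B/\lambda).$$

The proof is in Appendix B. Since $\rho(\kappa,\lambda)-1\sim(1+\kappa)/(2\lambda)$ as $\lambda\to\infty$, the two theorems also give the cost of near-optimal accuracy. For small $\delta$ and large $B$, a budget factor of about $(1+\kappa)/(2\delta)$ is necessary and sufficient for the ratio $1+\delta$.

**Convex variant.** Lines 1 and 2 search over all sets. We now give a different mechanism that avoids this. Let $\gamma=1/(2\kappa)$. For $t\ge0$, solve the strictly convex program
$$
\min_{a_1,\dots,a_n\in\mathbb R^m}\ \gamma\Big\|tX-\sum_jx_ja_j^\top\Big\|^2+2\sum_j\int_0^{\|a_j\|}\sqrt{c_j+s^2/4}\;ds. \tag{5}
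$$
At the minimizer, write
$$
Z=\gamma\Big(tX-\sum_jx_ja_j^\top\Big),\qquad\alpha_j=\|a_j\|,\qquad\beta_j=\|Z^\top x_j\|.
$$
Given a working budget $B_0$, choose $t$ so that $\sum_j\alpha_j\beta_j=B_0$. Select seller $j$ with probability
$$
w_j=\frac{\alpha_j}{\beta_j+\alpha_j/2}\qquad(w_j=0\text{ if }\alpha_j=0), \tag{6}
$$
and pay according to (2). If $X^\top x_j=0$ for all $j$, then $\mathcal L$ is constant and we buy nothing. The penalty in (5) is chosen so that $\alpha_j\beta_j$ bounds seller $j$'s payment up to a factor $1+O(1/B_0)$.

> **Theorem 3.** Let $\kappa\ge3$ and $B\ge100$.
>
> (a) Take $r=\lceil\sqrt B\rceil$ and $B_0=B-4-r$, and round (6) by Lemma E.2. The mechanism is admissible, and with an absolute implied constant,
> $$\mathbb E\,\mathcal L(S)\le(1+\kappa)\big(1+O(B^{-1/2})\big)\,\mathrm{OPT}_c(B).$$
>
> (b) Take $B_0=B-4$ and round independently, with threshold payments. The mechanism is truthful for every realization of its randomness, individually rational, and budget feasible in expectation. Its ratio is at most $(1+\kappa)\frac{B-4}{B-12}$.
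>
> (c) For rational inputs and $\xi\in(0,1)$, a version of (a) runs in expected time polynomial in the input length and $1/\xi$. It keeps the risk bound, individual rationality and budget feasibility. No seller gains more than $\xi$ in expectation by misreporting.

The proof is in Appendix C. The next result, proved in Appendix D with Feige's partition construction [17], shows that the limiting ratio cannot be improved.

> **Proposition 4.** Fix $\kappa>0$ and $\delta\in(0,\kappa)$. It is NP-hard to approximate $\mathrm{OPT}_c(B)$ within a factor $1+\kappa-\delta$. This holds with one test point, known unit costs, and $B$ larger than any given constant. A randomized polynomial-time algorithm with this expected ratio would imply NP = RP.

## 5 Discussion

For large budgets, the worst-case effect of private costs on test risk is governed by the signal-to-noise ratio of one seller. The dimension plays no role. As $\kappa\to0$, the price tends to the constant $e/(e-1)$ known for additive values [3]. For $\kappa\ge3$, the limiting worst-case ratio attainable in polynomial time is the same with private costs as with public ones, in the sense of Theorem 3(c).

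Theorems 2 and 3(a, b) extend to sellers who each offer a whole dataset. Replace $x_j$ by a matrix with $\|x_j\|_{\rm op}^2\le\kappa$, and $a_j$ by a matrix of matching size. The proofs use $\kappa$ only through $\|x_ja^\top\|^2\le\kappa\|a\|^2$ and $\|Z^\top x_j\|^2\le\kappa\|Z\|^2$.

**Limitations.** The results are theoretical. They assume a correct Gaussian linear model, verifiable features and labels, and a public bound on costs. For $\kappa<3$, applying Theorem 3 with $\kappa=3$ gives the ratio $4+o(1)$, and we have not determined the best polynomial-time ratio in that range. Theorem 1 rules out the ratio $1+\kappa$ for $\kappa<1/(e-2)\approx1.39$. Whether it is efficiently attainable between this value and $3$ remains open.

## Appendix A. Proof of Theorem 1

**Costs.** Let $q=e^{-1/\lambda}$. Draw the costs independently with distribution function $F(s)=\min\{1,q/(1-s)\}$ on $[0,1]$. Their mean is $\bar c=1-q-q/\lambda>0$, and $\lambda\bar c+q=\varphi$. Let $n$ be the largest integer with $n\bar c+n^{2/3}\le B/\lambda$. Then $B=\lambda\bar cn+o(n)$.

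Fix $j$ and $c_{-j}$. For $\omega\in(0,1)$, the set $I_\omega=\{s:w_j(s,c_{-j})>\omega\}$ is an initial interval of $[0,1]$. Let $s_\omega$ be its right endpoint, or $0$ if it is empty. By (2), the expected payment at bid $s$ is at least $\int_0^1s_\omega\mathbf 1\{s\in I_\omega\}\,d\omega$.

We have $(1-s_\omega)\Pr(c_j\in I_\omega)\le(1-s_\omega)F(s_\omega)\le q$. Integrating over $\omega$ and $c_{-j}$ shows that seller $j$'s expected payment is at least $\Pr(j\in S)-q$. Summing over $j$,
$$
\mathbb E|S|\le B+nq=(\varphi+o(1))\,n.
$$

**Features.** Put $\kappa'=\kappa-n^{-1/2}$, and in $\mathbb R^{n+1}$ take
$$
x_j=n^{-1/4}\mathbf e_0+\sqrt{\kappa'}\,\mathbf e_j,\qquad X=\frac1n\sum_jx_j.
$$
Choosing $a_j=1/n$ in (1) gives $\mathcal L([n])\le1/n$. Also $\mathcal L(\emptyset)\le\kappa$. By Hoeffding's inequality,
$$
\mathbb E\,\mathrm{OPT}_c(B/\lambda)\le1/n+\kappa e^{-2n^{1/3}}=(1+o(1))/n.
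$$

If $|S|=\sigma n>0$, the optimal coefficients in (1) are equal by symmetry. Writing $t$ for their sum,
$$
n\mathcal L(S)=\min_t\Big\{\sqrt n(1-t)^2+\kappa'(1-2t)+\frac{(1+\kappa')t^2}{\sigma}\Big\}
=\frac{(\sqrt n+\kappa')(1+\kappa'-\kappa'\sigma)}{\sqrt n\,\sigma+1+\kappa'}.
$$
The last expression is also correct for $\sigma=0$, and it is convex and decreasing in $\sigma$. Jensen's inequality gives
$$
n\,\mathbb E\,\mathcal L(S)\ge(1+\kappa)/\varphi-\kappa-o(1).
$$
The claimed inequality thus holds on average over $c$, and hence for some $c$. ∎

## Appendix B. Proof of Theorem 2

Take $B$ large enough that $K\ge16$ and $\varepsilon\le\min\{1/2,1/(2\lambda)\}$. We use Lemmas B.1 and B.2, proved at the end of this appendix.

**The target set.** Compare $T$ in line 2 with a set attaining $\mathrm{OPT}_c(K)$. This gives
$$
c(T)+\tfrac K\varepsilon(\ln\mathcal L(T)-\ell)_+\le K(1+\varepsilon|\zeta|).
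$$
Consequently,
$$
c(T)\le Ke^{\varepsilon|\zeta|},\qquad\mathcal L(T)\le e^{\varepsilon+2\varepsilon^2|\zeta|}\,\mathrm{OPT}_c(K). \tag{7}
$$
Lemma B.2 gives $|f(c)-f(0,c_{-j})|\le32(1+\kappa)\lambda\varepsilon^3$. By the choice of $C$,
$$
e^{-2C\varepsilon-\varepsilon|\zeta|}\le g_j\le e^{-(\lambda+3)\varepsilon-\varepsilon|\zeta|}\le1. \tag{8}
$$

**Truthfulness.** Fix $\ell$ and $c_{-j}$. Changing bid $j$ shifts the objective in line 2 by the same amount for every set containing $j$, and leaves the other sets unchanged. So the bids for which $j\in T$ form an initial interval, and $T$ is constant on that interval.

If $z_j=0$ for this $T$, then $w_j$ vanishes identically. Otherwise $V_j$ depends only on $T$ and on the bids of earlier sellers, so it too is constant on the interval. Thus $w_j(s)$ equals $W(V_j,s)$ on the interval and zero beyond it. In particular it is nonincreasing, and $s=V_jG(w_j(s))$ whenever $w_j(s)>0$. Lemma E.1 and $P_j\le1$ give
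$$
P_j\le\pi_j. \tag{9}
$$

When seller $j$ bids $s$, the density of $\ell$ multiplied by $g_j$ equals
$$
\nu_j(\ell)=\frac1{2\varepsilon^2}\exp\big(-C\varepsilon-(1+\varepsilon)|\ell-f(0,c_{-j})|/\varepsilon^2\big).
$$
This does not depend on $s$. The rounding preserves marginals, so the seller's expected utility is
$$
\int\nu_j(\ell)\,\big[P_j(\ell,s)-c_jw_j(\ell,s)\big]\,d\ell.
$$
For each $\ell$, the bracket is maximized at $s=c_j$. Individual rationality holds because $P_j/w_j\ge c_j$.

**Budget.** Combine (7)–(9), Lemma B.1(iii) and $(1-\varepsilon)^{-1}\le e^{2\varepsilon}$. For every $\zeta$,
$$
\sum_jg_jP_j\le e^{-\varepsilon}B+\varepsilon^{-1}\ln\frac1{\varepsilon\varphi}.
$$
Rounding adds at most $\lceil1/\varepsilon\rceil$. The total payment is therefore at most $B-\frac12B^{2/3}+O_\lambda(B^{1/3}\ln B)$, which is below $B$ for large $B$.

**Risk.** Condition on $\zeta$, and let $b_j$ indicate that $j\in S$. In (3), take $s_j=u_j/(g_j\|z_j\|)$. With $R$ the final residual, the error vector is
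$$
R-\sum_j(b_j-g_jw_j)\frac{u_j}{g_j}\hat z_j.
$$
By Lemma E.2, its expected squared norm is at most
$$
\|R\|^2+(1+\varepsilon)\sum_j\big[w_j(1-w_j)+w_j(1/g_j-1)\big]u_j^2.
$$
Now Lemma B.1(i, ii), (3) and (8) give
$$
\mathbb E[\mathcal L(S)\mid\zeta]\le\mathcal L(T)\Big[1+(1+\kappa)(1+\varepsilon)\Big(\frac1\varphi-1+\varepsilon+\frac4{\varphi^2}\big(e^{2C\varepsilon+\varepsilon|\zeta|}-1\big)\Big)\Big].
$$
Insert (7) and use $\mathbb Ee^{s|\zeta|}=1/(1-s)$ for $0\le s<1$. The expectation is at most $(\rho(\kappa,\lambda)+O_{\kappa,\lambda}(\varepsilon))\,\mathrm{OPT}_c(K)$. ∎

### Supporting lemmas

**Lemma B.1 (Truthful sampling of a sum).** Let $\varepsilon\le\min\{1/2,1/(2\lambda)\}$. For arbitrary vectors $z_j$ and costs in $[0,1]$, lines 3–4 of Algorithm 1 end with

(i) $\mathcal E:=\|R\|^2+\sum_jw_j(1-w_j)u_j^2\le(1/\varphi-1+\varepsilon)A$;

(ii) $\sum_ju_j^2\le4A/\varphi^2$;

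(iii) $(1-\varepsilon)\sum_j\pi_j\le\lambda(1+\varepsilon\lambda)\,c(T)+\varepsilon^{-1}\ln\frac1{\varepsilon\varphi}$.

*Proof.* If $A=0$, all sums are empty. Otherwise number the processed sellers $1,\dots,N$, and let $R_j,\mu_j$ be the values after step $j$. Each $\mu_j$ is positive because $\varepsilon\lambda\le1/2$. Expanding the update of $R$,
$$
\|R_j\|^2-\|R_{j-1}\|^2+w_j(1-w_j)u_j^2=2\|z_j\|u_j-\|z_j\|^2-w_ju_j^2.
$$
The right side equals
$$
\Big(\frac1\varphi-1\Big)\|z_j\|^2-\varphi\Big(u_j-\frac{\|z_j\|}\varphi\Big)^2-(w_j-\varphi)u_j^2.
$$
By (4),
$$
(w_j-\varphi)u_j^2=\mu_{j-1}V_j(w_j-\varphi)\ge\mu_{j-1}(\pi_j-\lambda c_j)=(\mu_j-\mu_{j-1})/\varepsilon.
$$
Summing over $j$ and using $\mu_0=\varepsilon^2A$,
$$
\mathcal E+\varphi\sum_j\Big(u_j-\frac{\|z_j\|}\varphi\Big)^2+\frac{\mu_N}\varepsilon\le\Big(\frac1\varphi-1+\varepsilon\Big)A\le\frac A\varphi.
$$
All three terms on the left are nonnegative. The first gives (i). The second gives (ii) by the triangle inequality. The third gives $\mu_N/\mu_0\le1/(\varepsilon\varphi)$.

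Finally, $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $(\pi_j-\lambda c_j)^2\le\pi_j+\lambda^2c_j$. Hence
$$
\ln\frac{\mu_N}{\mu_0}\ge\varepsilon\sum_j(\pi_j-\lambda c_j)-\varepsilon^2\sum_j(\pi_j+\lambda^2c_j),
$$
which yields (iii). ∎

**Lemma B.2 (Stability).** If $K\ge16$ and $c,c'$ differ in one coordinate, then $|f(c)-f(c')|\le32(1+\kappa)/K$.

*Proof.* Let $T$ attain $\mathrm{OPT}_{c'}(K)$, so $c(T)\le K+1$. If $c(T)\le K$, then $f(c)\le f(c')$.

Otherwise, form $S$ by deleting each member of $T$ independently with probability $q=8/K$. The deleted cost has mean $M>8$ and variance at most $M$. By Chebyshev's inequality, it is below $1$ with probability at most $M/(M-1)^2<1/2$. So $c(S)\le K$ with probability at least $1/2$.

Taking $s_j=1/(1-q)$ in (3) gives
$$
\mathbb E[\mathcal L(S)-\mathcal L(T)]\le\frac q{1-q}(1+\kappa)\mathcal L(T)\le\frac{16(1+\kappa)}K\mathcal L(T).
$$
Since $\mathcal L(S)\ge\mathcal L(T)$ always, some $S$ with $c(S)\le K$ has $\mathcal L(S)\le(1+32(1+\kappa)/K)\mathcal L(T)$. Take logarithms, and then exchange $c$ and $c'$. ∎

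## Appendix C. Proof of Theorem 3

The objective (5) is strictly convex and coercive, so its minimizer is unique and continuous in $t$. Write $p_j=Z^\top x_j$. The optimality conditions give
$$
\langle a_j,p_j\rangle=\alpha_j\beta_j,\qquad\beta_j^2\le c_j+\alpha_j^2/4,\quad\text{with equality if }\alpha_j>0. \tag{10}
$$
Put $v_j=\beta_j+\alpha_j/2$. If $\alpha_j>0$, then $w_j\in(0,1]$ and
$$
\alpha_j=w_jv_j,\qquad c_j=(1-w_j)v_j^2,\qquad\alpha_j\beta_j=(w_j-w_j^2/2)\,v_j^2. \tag{11}
$$

**A comparison inequality.** Consider the solutions for $(t,c)$ and $(t',c')$, where $t,t'>0$ and the bids differ at most in coordinate $j$. Mark the second solution by primes. Put $\tau=t'/t$ and $\Pi=\sum_i\alpha_i\beta_i$.

Since $\tau Z-Z'=-\gamma\sum_ix_i(\tau a_i-a_i')^\top$ and $\gamma\kappa=1/2$,
$$
\sum_i\langle\tau a_i-a_i',\tau p_i-p_i'\rangle=-\frac1\gamma\|\tau Z-Z'\|^2\le-2\|\tau p_j-p_j'\|^2\le-2(\tau\beta_j-\beta_j')^2.
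$$
By (10) and Cauchy–Schwarz, the $i$th term on the left is at least
$$
(\tau\alpha_i-\alpha_i')(\tau\beta_i-\beta_i')=(\tau-1)(\tau\alpha_i\beta_i-\alpha_i'\beta_i')+\tau(\alpha_i-\alpha_i')(\beta_i-\beta_i').
$$
If $c_i=c_i'$, the last product is nonnegative by (10). Therefore
$$
(\tau-1)(\tau\Pi-\Pi')+2(\tau\beta_j-\beta_j')^2\le\tau(\alpha_j-\alpha_j')(\beta_j'-\beta_j). \tag{12}
$$

**The rule is well defined.** For $c=c'$ and $\tau>1$, (12) gives $\Pi'\ge\tau\Pi$. So $\Pi(t)/t$ is nondecreasing. Also $\Pi$ is continuous with $\Pi(0)=0$. If some $X^\top x_j\ne0$, then $a=0$ violates (10) for large $t$, so $\Pi(t)>0$ there. Hence exactly one $t$ has $\Pi(t)=B_0$.

**Monotonicity.** Let $c_j<c_j'\le1$, with both scales chosen so that $\Pi=\Pi'=B_0$. Drop the index $j$, and put $x=\alpha-\alpha'$ and $y=\beta'-\beta$. Then (12) reads
$$
(\tau-1)^2B_0+2(\beta'-\tau\beta)^2\le\tau xy. \tag{13}
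$$
If $x<0$, then (10) gives $y>0$, contradicting (13). So $\alpha'\le\alpha$. For $\alpha>0$,
$$
w=\Big(\sqrt{c/\alpha^2+1/4}+1/2\Big)^{-1}.
$$
It follows that $w'\le w$, so the payments (2) are truthful.

**Payments.** We show that $P_j\le\Gamma^2\alpha_j\beta_j$, where $\Gamma=1+3/(2B_0)$. If $\alpha=0$, then $P=0$. If $\alpha>0$ and $v^2\ge2$, then (11) gives $P\le w\le v^2w/2\le\alpha\beta$.

Now suppose $\alpha>0$ and $v^2<2$, and consider a higher bid $c'\le1$ with $w'>0$. Since $\alpha'\le\alpha\le v$, we have $\beta'^2\le3/2$. We claim that
$$
y\le\Big(\frac12+\frac3{2B_0}\Big)x.
$$
This is clear if $y\le0$, so let $y>0$.

- If $\tau\le1$, then $\beta'-\tau\beta\ge y$, and (13) gives $2y^2\le xy$.
- If $\tau>1$, write $\tau y=(\beta'-\tau\beta)+(\tau-1)\beta'$. Cauchy–Schwarz and (13) give $\tau^2y^2\le(\frac12+\beta'^2/B_0)\,\tau xy$.

The claim follows in both cases. Hence $v'-v=y-x/2\le3v/(2B_0)$, and (11) gives $c'\le\Gamma^2v^2(1-w')$. This also holds at the original bid. By Lemma E.1,
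$$
P\le\Gamma^2v^2(w-w^2/2)=\Gamma^2\alpha\beta.
$$
Summing, $\sum_jP_j\le\Gamma^2B_0\le B_0+4$.

In (a), rounding adds at most $r$, so the mechanism is admissible. In (b), draw independent uniform $\omega_j$, select $j$ if $w_j>\omega_j$, and pay it the supremum of its winning bids. This is truthful for every $(\omega_j)$, and its expected payments are the $P_j$.

**Risk.** Put $U=\|Z\|^2/\gamma^2$ and $Q=\sum_j\alpha_j^2$. The sums below run over sellers with $\alpha_j>0$. By (11),
$$
\sum_j\alpha_j^2/w_j=\sum_j\alpha_jv_j=B_0+Q/2.
$$
Give each selected seller the coefficient $a_j/(tw_j)$ in the primal form of (1). Lemma E.2 yields
$$
\begin{aligned}
t^2\,\mathbb E\,\mathcal L(S)&\le U+\Big(1+\frac1r\Big)\kappa\sum_j\alpha_j^2\Big(\frac1{w_j}-1\Big)+\sum_j\frac{\alpha_j^2}{w_j}\\
&\le\Big(1+\frac1r\Big)\Big[U+(1+\kappa)B_0-\frac{\kappa-1}2Q\Big].
\end{aligned} \tag{14}
$$
With independent rounding, the factor $1+1/r$ is absent.

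For the benchmark, insert $Z/t$ in the dual form of (1). We have $t\langle Z,X\rangle=\gamma U+B_0$. If $c(T)\le B$, then (10) gives $\sum_{j\in T}\beta_j^2\le B+Q/4$. Thus
$$
t^2\,\mathrm{OPT}_c(B)\ge D-(B-B_0),\qquad D:=(2\gamma-\gamma^2)U+B_0-Q/4.
$$
Since $\beta_j\ge\alpha_j/2$, we have $Q\le2B_0$, and so $D\ge B_0/2$. For $\kappa\ge3$,
$$
(1+\kappa)(2\gamma-\gamma^2)=\frac{4\kappa^2+3\kappa-1}{4\kappa^2}\ge1,\qquad\frac{\kappa-1}2\ge\frac{1+\kappa}4.
$$
So the bracket in (14) is at most $(1+\kappa)D$. The ratio is therefore at most
$$
\frac{(1+1/r)(1+\kappa)}{1-2(B-B_0)/B_0},
$$
without the factor $1+1/r$ in case (b). This proves (a) and (b).

**Finite precision.** For (c), lower $B_0$ by one and replace each bid by $\max\{c_j,1/n\}$. This preserves monotonicity and the payment bound. It raises the cost of any set by at most one, which affects only the $O(B^{-1/2})$ term. Now $w_j$ is a $\sqrt n$-Lipschitz function of $\alpha_j$.

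Away from the origin, the $j$th integral in (5) has Hessian at least $\frac15\min\{\|a_j\|,1\}I$. An error of norm $\Delta$ in $a_j$ therefore raises the objective by $\Omega(\min\{\Delta^2,\Delta^3\})$. Consequently, the ellipsoid method finds $k$ bits of the minimizer in time polynomial in $k$ and the input length. The same growth bound shows that polynomially many bits of $t$ suffice.

At the solution, the definition of $Z$ and (10) give, for every $j$,
$$
\gamma t\|X^\top x_j\|\le1+\sum_i\alpha_i\le1+\sqrt{2nB_0}.
$$
This bounds $t$. Since $\Pi(t)/t$ is nondecreasing, a relative error in $\Pi$ bounds the relative error in $t$. Bisection thus computes $k$ bits of each $w_j$ in polynomial time.

The integrand in (2) is monotone, so $O(n/\xi)$ evaluations give $P_j$ within $\xi/(10n)$. Round each $w_j$ upward within $[0,1]$ to the same accuracy, and clip the resulting price to $[c_j,1]$. Each selection probability and expected payment then changes by at most $\xi/(10n)$. Hence no misreport gains more than $\xi$, and the spare unit of budget covers the payment error. Increasing $w_j$ only decreases the first bound in (14).

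Finally, Lemma E.2 takes $O(nr)$ expected steps, and no pair steps if $r\ge n$. These steps only add and subtract the rationals $y_j$ and $y_jw_j$, so bit lengths stay polynomial. ∎

## Appendix D. Proof of Proposition 4

We use the following form of label cover [17; 18, Proposition 3.2]. An instance is a regular $h$-uniform hypergraph with maps $\psi_{\eta,v}:\Sigma\to\Sigma'$, one for each edge $\eta$ and vertex $v\in\eta$. For every fixed $h\ge2$ and $\delta_0>0$, there is a constant $|\Sigma'|$ for which it is NP-hard to distinguish two cases.

- **Yes:** some labeling of the vertices makes all $h$ projected labels agree on every edge.
- **No:** under every labeling, at most a fraction $\delta_0$ of the edges contain two distinct vertices whose projected labels agree.

Take $h$ to be a large fourth power and $\delta_0=h^{-5}$. Let $N$ be the number of vertices. Taking disjoint copies makes $N$ as large as desired.

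**Construction.** Let $\Omega$ be the set of pairs $(\eta,\omega)$, where $\eta$ is an edge and $\omega\in[h]^{\Sigma'}$. For $F:\Omega\to\mathbb R$, let $\bar F(\eta)$ be its mean over $\omega$. Define $\Phi(F)=s\,(F-\bar F+h^{1/4}\bar F)\in\mathbb R^\Omega$. Then
$$
\|\Phi(F)\|^2=\kappa'N\;\mathbb E_\eta\big[\operatorname{Var}_\omega F+\sqrt h\,\bar F^2\big],\qquad\kappa'=s^2|\Omega|/N.
$$
Choose a rational $s$ with $\kappa(1-2h^{-1/2})\le\kappa'\le\kappa/(1+h^{-1/2})$.

There is one unit-cost seller for each vertex $v$ and label $\sigma$. Let $I_{v,\sigma}(\eta,\omega)$ indicate that, for some $i$, $v$ is the $i$th vertex of $\eta$ and $\omega(\psi_{\eta,v}(\sigma))=i$. The seller's feature vector is $\Phi(I_{v,\sigma})$. By regularity, $\Pr(v\in\eta)=h/N$, so its squared norm is at most $\kappa'(1+h^{-1/2})\le\kappa$. The test point is $\Phi(1)$, and $B=N$.

**Yes case.** The indicators of a satisfying labeling sum to the constant $1$. Unit coefficients in (1) give $\mathrm{OPT}\le N$.

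**No case.** Fix $S$ with $|S|\le N$ and coefficients $a_{v,\sigma}$. Put $F=\sum_Sa_{v,\sigma}I_{v,\sigma}$. Let $hn_\eta$ be the number of selected pairs $(v,\sigma)$ with $v\in\eta$. Then $\mathbb E\,n_\eta\le1$, and the coefficients of these pairs sum to $h\bar F(\eta)$.

Call $\eta$ *good* if $n_\eta\le h$ and no two distinct vertices of $\eta$ have selected labels with equal projections. At most a fraction $1/h$ of the edges have $n_\eta>h$. Now give each vertex a uniformly random selected label, or any label if it has none. Each remaining bad edge then has an agreement with probability at least $h^{-4}$. Such edges therefore form a fraction at most $\delta_0h^4=1/h$. Hence $\Pr(\text{good})\ge1-2/h$.

On a good edge, merge the terms of $F$ that have the same projected label. This writes $F$ as a combination of at most $hn_\eta$ independent Bernoulli$(1/h)$ variables. Cauchy–Schwarz gives
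$$
\operatorname{Var}_\omega F\ge\Big(1-\frac1h\Big)\frac{\bar F^2}{n_\eta},\qquad\frac1h\sum_{(v,\sigma)\in S,\ v\in\eta}a_{v,\sigma}^2\ge\frac{\bar F^2}{n_\eta},
$$
with $0/0=0$. By regularity, the left side of the second inequality averages over all edges to $\sum_Sa_{v,\sigma}^2/N$.

Put $H=1+\kappa'(1-1/h)$ and $Y_\eta=1/(\kappa'\sqrt h)+n_\eta/H$. The primal objective in (1), divided by $N$, is at least
$$
\mathbb E\Big[\mathbf 1_{\rm good}\Big(\kappa'\sqrt h\,(1-\bar F)^2+\frac{H\bar F^2}{n_\eta}\Big)\Big]
\ge\mathbb E\frac{\mathbf 1_{\rm good}}{Y_\eta}
\ge\frac{(1-2/h)^2}{1/(\kappa'\sqrt h)+1/H}.
$$
The first step minimizes over $\bar F$, and the second is Cauchy–Schwarz. The right side tends to $1+\kappa$ as $h\to\infty$, so it exceeds $1+\kappa-\delta/2$ for a large constant $h$. This proves NP-hardness.

A randomized algorithm with expected ratio $1+\kappa-\delta$ would, by Markov's inequality, find a set of risk below $(1+\kappa-\delta/2)N$ with constant probability in the Yes case. No such set exists in the No case, so NP = RP would follow. ∎

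## Appendix E. Payments and Rounding

**Lemma E.1.** Let $w:[0,1]\to[0,1]$ and $J:[0,1]\to[0,\infty)$ be nonincreasing. Suppose $s\le J(w(s))$ for every $s\in[c,1]$ with $w(s)>0$. Then
$$
cw(c)+\int_c^1w(s)\,ds\le\int_0^{w(c)}J(\omega)\,d\omega.
$$

*Proof.* The left side equals $\int_0^{w(c)}\sup\{s\in[c,1]:w(s)>\omega\}\,d\omega$. Each $s$ in this set satisfies $s\le J(w(s))\le J(\omega)$. ∎

**Lemma E.2.** Let $w,y\in[0,1]^n$ be probabilities and prices, and let $r\ge1$ be an integer. In $O(nr)$ expected steps, one can sample $b\in\{0,1\}^n$ with $\mathbb Eb=w$ and $\sum_jy_jb_j\le\sum_jy_jw_j+r$ almost surely. Moreover, for all vectors $v_j$ in a Euclidean space,
$$
\mathbb E\Big\|\sum_j(b_j-w_j)v_j\Big\|^2\le\Big(1+\frac1r\Big)\sum_jw_j(1-w_j)\|v_j\|^2.
$$

*Proof.* While at least $r+1$ coordinates with $y_j>0$ are fractional, take $r+1$ of them. Let $h$ be the minimum of $y_j\min\{w_j,1-w_j\}$ over this group. Choose a uniformly random ordered pair $(i,k)$ of distinct members. Add $h/y_i$ to $w_i$, and subtract $h/y_k$ from $w_k$.

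This step has mean zero, stays in $[0,1]^n$, and preserves $\sum_jy_jw_j$. It makes a coordinate integral with probability at least $1/(r+1)$. In the coordinates $y_jw_j$, its covariance is
$$
\frac{2h^2}r\Big(I-\frac{\mathbf 1\mathbf 1^\top}{r+1}\Big).
$$
In the positive semidefinite order, this is at most $1+1/r$ times its own diagonal. That property is unchanged by rescaling coordinates.

When the loop ends, round the remaining coordinates independently. At most $r$ of the fractional ones have a positive price, so the total price grows by at most $r$. Covariances of martingale increments add, and hence
$$
\operatorname{Cov}(b)\preceq(1+1/r)\operatorname{diag}\big(w_j(1-w_j)\big),
$$
where $w$ is the initial vector. Applying this to each coordinate of the vectors $v_j$ and summing proves the claim. ∎
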